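\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{On the Regret of Softmax Policy Gradient with Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The known regret bounds for softmax policy gradient fall well short of those of classical bandit algorithms. They need a step-size tuned to the unknown reward gaps, and with many arms they scale with the inverse \emph{square} of the smallest gap. We show that both defects disappear when the REINFORCE gradient is passed to Adam instead of stochastic gradient ascent (SGD). Consider $K$ arms with binary rewards, gaps $\Delta_a$ and horizon $T$. With no regularizer, and with hyper-parameter schedules that depend only on $K$ and $\log T$, Adam has regret $\tO\big(\min(K^3\sqrt{T},\,K^5\sum_{a:\Delta_a>0}1/\Delta_a)+K^{10}\big)$. The dependence on the horizon and the gaps is optimal up to logarithms; the dependence on $K$ is not. We also show that the change of optimizer cannot be replaced by tuning. On a bandit with $\cO(\log T)$ arms where Adam has regret $\tO(T^{1/3})$, SGD has regret $\widetilde{\Omega}(T^{2/3})$ for \emph{every} deterministic sequence of step-sizes in $[0,1]$.
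\end{abstract}

\section{Introduction}
The \textit{gradient bandit algorithm} \citep{williams1992,sutton2018} is the simplest policy gradient method. It keeps one logit per arm, samples an arm from the softmax distribution, and moves the logits along the REINFORCE estimate of the gradient. When this move is a plain SGD step, the method converges to the best arm \citep{mei2023,mei2024}, and it has logarithmic regret if the step-size is small enough relative to the gaps \citep{baudry2025,lattimore2026b}. Section~\ref{sec:related} reviews these results. However, \textit{to our knowledge no optimizer is known to give this method $\tO(\sqrt{T})$ regret, or regret of order $1/\Delta$ without knowledge of the smallest gap $\Delta$, for a general number of arms}. Both guarantees are standard for algorithms designed for bandits. This leaves the following question open:
\begin{center}
``\textit{Can softmax policy gradient, with no regularizer, no forced exploration and no knowledge of the gaps, attain the optimal dependence of the regret on the horizon and the gaps?}''
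\end{center}
We consider $K\ge2$ arms. A pull of arm $a$ returns an independent reward in $\{-1,+1\}$ with mean $\mu_a$.\footnote{A reward in $[-1,1]$ can be rounded at random to $\pm1$ without changing its mean, as in \citet{agrawal2012}. With this preprocessing, our upper bound holds for all rewards in $[-1,1]$.} We label the arms so that $\mu_1=\max_a\mu_a$, with ties allowed, and put $\Delta_a=\mu_1-\mu_a\in[0,2]$. If $\pi_t$ is the policy in round $t$, the instantaneous and cumulative regret are
\begin{equation}
R_t=\sum_{a}\pi_t(a)\Delta_a \qquad\text{and}\qquad \Reg_T=\sum_{t=1}^T R_t .
\end{equation}
The answer turns out to depend on the optimizer: it is yes for Adam \citep{kingma2015} and no for SGD. Our \textbf{main results} are as follows.

\medskip\noindent\textbf{1.} In Theorem~\ref{thm:adam}, we show that one choice of Adam's schedules gives regret $\tO(\sqrt T)$ and $\tO(\sum_{a:\Delta_a>0}1/\Delta_a)$ simultaneously, up to factors polynomial in $K$. \textit{No information about the gaps is used.} Any fixed momentum $\beta_1\in[0,1)$ is allowed.

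\medskip\noindent\textbf{2.} The same theorem controls individual iterates. With high probability, the best arm keeps probability at least $1/(2K)$ in every round, and $R_t=\tO(K^3/\sqrt t)$ in every round after a burn-in.

\medskip\noindent\textbf{3.} In Theorem~\ref{thm:sgd}, we exhibit a bandit with $\cO(\log T)$ arms and smallest gap $\Delta$ on which SGD has regret $\widetilde\Omega(\min(1/\Delta^2,\Delta T))$. This holds for every deterministic schedule with values in $[0,1]$, even one chosen with knowledge of the instance. \textit{So the worst-case regret of SGD is $\widetilde\Omega(T^{2/3})$, polynomially larger than that of Adam.}

\medskip\noindent Table~\ref{tab} compares these bounds.

\medskip\noindent\textbf{Overview of the techniques:} Policy gradient amplifies an accidental lead of one good arm over another. We bound the amplification by the exponential of the best arm's logit. Under Adam this factor is $\cO(K^2)$, whatever the gaps are, because the normalized dynamics nearly conserve $\sum_a e^{\theta(a)/2}$, where $\theta$ is the vector of logits (Remark~\ref{rmk:cons}). A bootstrap argument shows that Adam's second moment estimate is accurate enough for this to apply (Remark~\ref{rmk:boot}). Section~\ref{sec:outline} outlines the proofs.

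\begin{table}[!htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Optimizer} & \textbf{Uses the gaps} & \textbf{Gap-dependent} & \textbf{Worst case}\\ \hline
SGD, constant step (Thm.~\ref{thm:known}) & yes & $\tO(1/\Delta^2)$ & -- \\ \hline
SGD, any schedule (Thm.~\ref{thm:sgd}) & allowed & $\widetilde\Omega(1/\Delta^2)$ & $\widetilde\Omega(T^{2/3})$\\ \hline
Adam (Thm.~\ref{thm:adam}) & no & $\tO(1/\Delta)$ & $\tO(\sqrt T)$\\ \hline
\end{tabular}
\caption{Expected regret of softmax policy gradient, where $\Delta$ is the smallest positive gap. Factors polynomial in $K$ are omitted. The gap-dependent lower bound is for $\Delta\ge T^{-1/3}$.}
\label{tab}
\end{table}

\section{Related Work}
\label{sec:related}
With exact gradients, softmax policy gradient converges globally \citep{agarwal2021,mei2020}, though it can take exponential time in Markov decision processes \citep{li2021}. Our subject is the sampled gradient. For bandits, \citet{mei2023,mei2024} prove almost sure convergence of SGD, while \citet{mei2021} show that dividing the sampled gradient by its norm can lock in a suboptimal arm. The closest works are those on regret. \citet{baudry2025} find, for two arms, a threshold of order $\Delta$ on a constant step-size that separates logarithmic from polynomial regret. \citet{lattimore2026a,lattimore2026b} proves logarithmic regret for $K$ arms with a step-size of order $\Delta^2/\log T$, first for a diffusion approximation and then in discrete time. For the diffusion, \citet{lattimore2026a} also shows that a constant step-size must be $\cO(\Delta^2)$ on an instance with logarithmically many arms. The idea of our hard instance is his; our contribution there is a proof for the discrete algorithm and for arbitrary schedules. Other regret bounds change the objective, as with the log barrier of \citet{zhang2021}, or drop the softmax parameterization \citep{walton2023}. Outside policy gradient, per-arm learning rates repair Boltzmann exploration \citep{cesa2017}, and Tsallis-INF \citep{zimmert2021} attains optimal regret with a geometry built on $\sqrt{\pi(a)}$, the scaling that Adam produces here. On the optimization side, \citet{vaswani2026} analyze Adam under non-uniform smoothness. Schedules with $\beta_2\to1$ appear in \citet{mukkamala2017} and \citet{reddi2018}. We use two devices found in the analysis of Adam on quadratics by \citet{das2024}: a correction term that decays along with the second moments, and the treatment of a nonlinear recursion as a linear one with iterate-dependent coefficients. We also replace an adaptive step-size by a predictable one, as in \citet{ward2020}.

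\section{Preliminaries}
The logits start at $\theta_1=0\in\mathbb{R}^K$. In round $t$, the learner draws an arm $A_t$ from $\pi_t(a)=e^{\theta_t(a)}/\sum_b e^{\theta_t(b)}$, observes its reward $r_t$, and forms the REINFORCE gradient
\begin{equation}
g_t(a)=r_t\big(\mathbf{1}\{A_t=a\}-\pi_t(a)\big).
\end{equation}
SGD sets $\theta_{t+1}=\theta_t+\eta_tg_t$. Adam starts from $m_0=v_0=0$ and sets, coordinate by coordinate,
\begin{equation}
\label{eq:adam}
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2,\\
\theta_{t+1}=\theta_t+\frac{\eta_t}{\sqrt{v_t+\eps_t}}\cdot\frac{m_t}{1-\beta_1^t}.
\end{gathered}
\end{equation}
The step-size $\eta_t$, the second moment parameter $\beta_{2,t}$ and the correction term $\eps_t$ are deterministic and the same for all arms. We will have $\beta_{2,1}=0$, so $v_t$ needs no bias correction.

\subsection{Notation}
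We write $\E_t$ for expectation given everything before $A_t$ is drawn, and call a quantity \textit{predictable} if it is known at that time. Let $x_+=\max(x,0)$. The statement $x=e^{\pm\gamma}y$ means $e^{-\gamma}y\le x\le e^{\gamma}y$. Constants in $\cO(\cdot)$ depend at most on $\beta_1$, and $\tO,\widetilde\Omega$ also hide powers of $\ln(KT)$.

\subsection{Moments of the Gradient}
We have $|g_t(a)|\le1$ and $\sum_ag_t(a)=0$. Since $r_t^2=1$,
\begin{equation}
\label{eq:moments}
\E_t[g_t(a)]=\pi_t(a)(R_t-\Delta_a),\qquad \E_t[g_t(a)^2]=p_t(a):=\pi_t(a)(1-\pi_t(a)).
\end{equation}

\section{Main Results for Stochastic Bandits}
For comparison, we begin with the best bound for SGD that we know of. Our proofs do not use it.

\begin{theorem}[\textbf{SGD: Upper Bound} \citep{lattimore2026b}]
\label{thm:known}
Suppose the rewards are bounded, the best arm is unique, and the other gaps lie in $[\Delta_{\min},\Delta_{\max}]$. With a constant step-size $\eta$ at most a small multiple of $\Delta_{\min}^2/(\Delta_{\max}\log T)$, SGD has $\E[\Reg_T]=\cO(K\log(K)\log(T)/\eta)$.
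\end{theorem}

When $\Delta_{\max}$ is of order one, this bound is at best $\tO(K/\Delta_{\min}^2)$. We now turn to Adam.

\begin{theorem}[\textbf{Adam: Upper Bound}]
\label{thm:adam}
Fix $\beta_1\in[0,1)$ and $K,T\ge2$, and let $L=\ln(KT)$. There are schedules $\eta_t,\beta_{2,t},\eps_t$, depending only on $K$, $L$ and $\beta_1$, such that on every $K$-armed bandit, with probability at least $1-1/T$,
\begin{equation}
\label{eq:main}
\Reg_T=\cO\Bigg(\min\Big(K^3L\sqrt T,\ K^5L^3\sum_{a:\Delta_a>0}\frac1{\Delta_a}\Big)+K^{10}L^3\Bigg).
\end{equation}
On the same event, $\pi_t(1)\ge1/(2K)$ for all $t\le T$, and $R_t=\cO(K^3L/\sqrt t)$ for all $t_0\le t\le T$, where $t_0=\cO(K^{14}L^2)$.
\end{theorem}

Appendix~\ref{app:adam} gives the schedules and the proof. Since $\Reg_T\le2T$, the bound \eqref{eq:main} also holds in expectation.

\begin{remark}
Every algorithm has worst-case regret $\Omega(\sqrt{KT})$ for $T\ge K$ \citep{auer2002}. Every consistent algorithm has asymptotic regret $\Omega(\sum_{a:\Delta_a>0}\log(T)/\Delta_a)$ when the means are bounded away from $\pm1$ \citep{lai1985}. So \eqref{eq:main} is optimal up to logarithms and a polynomial in $K$.
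\end{remark}

\begin{remark}[\textbf{Scope}]
We have not optimized the powers of $K$, and the absolute constants are far too large to guide practice. The theorem concerns the uniform initialization and schedules with $\beta_{2,t}\to1$ and $\eps_t\to0$. It makes no claim about Adam's default constants.
\end{remark}

One may ask whether a better schedule would do the same for SGD. It would not.

\begin{theorem}[\textbf{SGD: Lower Bound}]
\label{thm:sgd}
Let $T$ exceed a sufficiently large absolute constant, let $K=\lceil20\ln T\rceil+2$, and let $\Delta\in(0,1]$. Consider the bandit with means $(1,\,1-\Delta,\,-1,\dots,-1)$. For every deterministic sequence $\eta_1,\dots,\eta_T\in[0,1]$, SGD has
\[
\E[\Reg_T]\ge K^{-64}\min\big(\Delta^{-2},\,\Delta T\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. Note that $K^{64}$ is polylogarithmic in $T$.

\begin{remark}
With $\Delta=T^{-1/3}$, SGD has regret $\widetilde\Omega(T^{2/3})$ on this bandit, while Adam has regret $\tO(T^{1/3})$. Also, the factor $1/\Delta_{\min}^2$ obtained from Theorem~\ref{thm:known} cannot be improved by letting the step-size vary with time.
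\end{remark}

\subsection{Proof Outline of Theorems~\ref{thm:adam} and \ref{thm:sgd}}
\label{sec:outline}
This subsection is only motivation; the appendices do not rely on it. Ignore noise, momentum, $\eps_t$ and the factor $1-\pi_t(a)$ in \eqref{eq:moments}. The logits then follow
\begin{equation}
\label{eq:flow}
\dot\theta(a)=\eta\,\pi(a)^{\gamma}\,(R-\Delta_a),\qquad \gamma=1\text{ for SGD},\quad\gamma=\tfrac12\text{ for Adam}.
\end{equation}
Consider two nearly tied good arms. While worse arms are still being played, both good logits rise, and the one that is ahead rises faster. A small lead caused by noise can thus be multiplied by as much as $e^{\theta(1)}$. What matters is how high $\theta(1)$ can climb before the tie is resolved.

\begin{remark}[\textbf{Two conservation laws}]
\label{rmk:cons}
We always have $\sum_a\pi(a)(R-\Delta_a)=0$. For $\gamma=1$, this says that \eqref{eq:flow} conserves $\sum_a\theta(a)$. The good logits therefore rise without bound as the bad ones fall. For $\gamma=1/2$, it says that \eqref{eq:flow} conserves $\sum_ae^{\theta(a)/2}$. Hence $e^{\theta(1)}\le K^2$ at all times, for any gaps.
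\end{remark}

So for Adam it suffices to keep the total noise in each logit below a small multiple of $K^{-2}$. Normalization gives every logit a noise variance of about $\eta_t^2$ per round, so we can afford $\eta_t\approx1/(K^2L\sqrt t)$ (Lemma~\ref{lem:noise}). Lemma~\ref{lem:lead} replaces the exact conservation law by a potential that tolerates the terms we ignored. It shows that no arm ever gets noticeably ahead of the best one. Lemma~\ref{lem:decay} then shows that $\pi_t(a)$ decays like $1/(t\Delta_a^2)$.

\begin{remark}[\textbf{Closing the loop}]
\label{rmk:boot}
This argument needs $v_t(a)\approx p_t(a)$ even for arms played with probability close to $1/t$. So $v_t$ must average over a window whose length is proportional to $t$, and the policy must be nearly constant over that window. The decay bound supplies this, since it implies that the drift of each logit is $\cO(K^2/t)$ per round. Accuracy of $v$ before round $t$ therefore implies accuracy in round $t$ (Lemma~\ref{lem:track}).
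\end{remark}

For SGD, suppose the step-sizes take $n$ rounds to add up to one. These rounds cost regret of order $n$. They also create a random difference of size at least about $n^{-1/2}$ between the two good logits. If $n\ll\Delta^{-2}$, this difference is amplified before the gap can act (Lemma~\ref{lem:break}). With non-negligible probability, the worse arm is then ahead in any given later round (Lemma~\ref{lem:lock}), which costs about $\Delta T$.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2021)]{agarwal2021} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \textit{JMLR}, 2021.
\bibitem[Agrawal and Goyal(2012)]{agrawal2012} S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \textit{COLT}, 2012.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \textit{SIAM J. Comput.}, 2002.
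\bibitem[Baudry et~al.(2025)]{baudry2025} D.~Baudry, E.~Johnson, S.~Vary, C.~Pike-Burke, and P.~Rebeschini. Does stochastic gradient really succeed for bandits? \textit{NeurIPS}, 2025.
\bibitem[Cesa-Bianchi et~al.(2017)]{cesa2017} N.~Cesa-Bianchi, C.~Gentile, G.~Lugosi, and G.~Neu. Boltzmann exploration done right. \textit{NeurIPS}, 2017.
\bibitem[Das et~al.(2024)]{das2024} R.~Das, N.~Agarwal, S.~Sanghavi, and I.~Dhillon. Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114, 2024.
\bibitem[Freedman(1975)]{freedman1975} D.~Freedman. On tail probabilities for martingales. \textit{Ann. Probab.}, 1975.
\bibitem[Kingma and Ba(2015)]{kingma2015} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. \textit{ICLR}, 2015.
\bibitem[Lai and Robbins(1985)]{lai1985} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \textit{Adv. Appl. Math.}, 1985.
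\bibitem[Lattimore(2026a)]{lattimore2026a} T.~Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv preprint, 2026.
\bibitem[Lattimore(2026b)]{lattimore2026b} T.~Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv preprint, 2026.
\bibitem[Li et~al.(2021)]{li2021} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
\bibitem[Mei et~al.(2020)]{mei2020} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \textit{ICML}, 2020.
\bibitem[Mei et~al.(2021)]{mei2021} J.~Mei, B.~Dai, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. Understanding the effect of stochasticity in policy optimization. \textit{NeurIPS}, 2021.
\bibitem[Mei et~al.(2023)]{mei2023} J.~Mei, Z.~Zhong, B.~Dai, A.~Agarwal, C.~Szepesv\'ari, and D.~Schuurmans. Stochastic gradient succeeds for bandits. \textit{ICML}, 2023.
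\bibitem[Mei et~al.(2024)]{mei2024} J.~Mei, B.~Dai, A.~Agarwal, S.~Vaswani, A.~Raj, C.~Szepesv\'ari, and D.~Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. \textit{NeurIPS}, 2024.
\bibitem[Mukkamala and Hein(2017)]{mukkamala2017} M.~C.~Mukkamala and M.~Hein. Variants of RMSProp and Adagrad with logarithmic regret bounds. \textit{ICML}, 2017.
\bibitem[Reddi et~al.(2018)]{reddi2018} S.~Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. \textit{ICLR}, 2018.
\bibitem[Sutton and Barto(2018)]{sutton2018} R.~Sutton and A.~Barto. \textit{Reinforcement Learning: An Introduction}. MIT Press, 2nd edition, 2018.
\bibitem[Vaswani et~al.(2026)]{vaswani2026} S.~Vaswani, Y.~Sun, and R.~Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.
\bibitem[Walton and Denisov(2023)]{walton2023} N.~Walton and D.~Denisov. Regret analysis of a Markov policy gradient algorithm for multiarm bandits. \textit{Math. Oper. Res.}, 2023.
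\bibitem[Ward et~al.(2020)]{ward2020} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. \textit{JMLR}, 2020.
\bibitem[Williams(1992)]{williams1992} R.~Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \textit{Machine Learning}, 1992.
\bibitem[Zhang et~al.(2021)]{zhang2021} J.~Zhang, J.~Kim, B.~O'Donoghue, and S.~Boyd. Sample efficient reinforcement learning with REINFORCE. \textit{AAAI}, 2021.
\bibitem[Zimmert and Seldin(2021)]{zimmert2021} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \textit{JMLR}, 2021.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
\section*{Contents}
\begin{itemize}
\item \textbf{Appendix~\ref{app:adam}:} Detailed Version and Proof of Theorem~\ref{thm:adam}
\item \textbf{Appendix~\ref{app:sgd}:} Proof of Theorem~\ref{thm:sgd}
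\end{itemize}

\section{Detailed Version and Proof of Theorem~\ref{thm:adam}}
\label{app:adam}

\begin{theorem}[\textbf{Detailed Version of Theorem~\ref{thm:adam}}]
Let $c=10^{-7}$, $\xi=c/K^2$, $W=\xi^{-2}$, $M=W^2L$ and $t_0=(M/K)^2$. Run \eqref{eq:adam} with
\[
\eta_t=\frac{(1-\beta_1)\,\xi}{L\sqrt{\max(t,t_0)}},\qquad \beta_{2,t}=\frac{t-1}{t-1+W},\qquad \eps_t=\frac Mt .
\]
With probability at least $1-1/T$, for all $t\le T$ and all arms $a$,
\begin{equation}
\label{eq:key}
\pi_t(1)\ge\frac1{2K}\qquad\text{and}\qquad \pi_t(a)\Delta_a\le\frac{48}{t\eta_t}\sqrt{K\pi_t(a)+K^2\eps_t}.
\end{equation}
On this event, all the conclusions of Theorem~\ref{thm:adam} hold.
\end{theorem}

\begin{proof}
We first record some properties of the schedules. Since $\sum_{t\le T}1/t\le2L$ and $\eta_t\le c/(KML)$,
\begin{equation}
\label{eq:sums}
\sum_{t\le T}\eta_t^2\le\frac{2\xi^2}{L},\qquad\sum_{t\le T}K\eta_t\eps_t\le2c .
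\end{equation}
Unrolling the recursion gives $v_t=\sum_{s\le t}w_{t,s}\,g_s^2$, with deterministic weights that sum to one. They satisfy $0\le w_{t,s}\le W/t$, by induction from $1-\beta_{2,t}\le W/t$ and $\beta_{2,t}\le(t-1)/t$.

Define the effective step-size and its predictable version by
\[
\alpha_t(a)=\frac{\eta_t}{\sqrt{v_t(a)+\eps_t}},\qquad \bar\alpha_t(a)=\frac{\eta_t}{\sqrt{\beta_{2,t}v_{t-1}(a)+\eps_t}}.
\]
Then $\alpha_t(a)\le\bar\alpha_t(a)\le\alpha_{\max}:=(1-\beta_1)\xi/(L\sqrt M)$. Next, define the drift $d_t$ and its running sum $\phi_t$ by
\[
H_t(a)=\bar\alpha_t(a)\pi_t(a),\qquad d_t(a)=\bar\alpha_t(a)\E_t[g_t(a)]=H_t(a)(R_t-\Delta_a),\qquad \phi_t=\sum_{s<t}d_s .
\]
Note that $d_t(1)\ge0$. Let $\zeta=40\xi$, and call round $t$ \textit{regular} if
\[
\bar\alpha_t(a)=e^{\pm\zeta}\,\frac{\eta_t}{\sqrt{p_t(a)+\eps_t}}\qquad\text{for all }a.
\]
Regularity is predictable. In a regular round, $|\E_t[g_t(a)]|\le\sqrt{p_t(a)}$ gives
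\begin{equation}
\label{eq:step}
\|d_t\|_\infty\le2\eta_t .
\end{equation}

Let $\mathcal E$ be the event of Lemma~\ref{lem:event}. For $t\le T$, let $\mathcal H_t$ be the statement that $\mathcal E$ holds and rounds $1,\dots,t-1$ are regular. By Lemma~\ref{lem:track}, $\mathcal H_t$ implies that round $t$ is regular. So by induction $\mathcal E$ implies $\mathcal H_T$, and Lemmas~\ref{lem:lead} and \ref{lem:decay} give \eqref{eq:key}.

It remains to sum \eqref{eq:key}. The rounds $t<K^2M$ contribute at most $2K^2M$ to the regret. For $t\ge K^2M$, we have $K^2\eps_t\le1$, and the Cauchy--Schwarz inequality gives
\[
R_t\le\frac{48}{t\eta_t}\sqrt{K(K+K^3\eps_t)}\le\frac{68K}{t\eta_t}.
\]
Note that $t_0\ge K^2M$. For $t<t_0$ the last bound is $\cO(K^2ML/t)$, so all rounds before $t_0$ contribute $\cO(K^2ML^2)=\cO(K^{10}L^3)$. For $t\ge t_0$ it is $\cO(K^3L/\sqrt t)$, which sums to $\cO(K^3L\sqrt T)$.

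For the gap-dependent bound, let $t\ge t_0$ and $\Delta_a>0$. By \eqref{eq:key}, $\pi_t(a)\Delta_a\le X\sqrt{\pi_t(a)}+X'$, where $X=\cO(K^{5/2}L/\sqrt t)$ and $X'=\cO(K^7L^{3/2}/t)$. Since $X\sqrt{\pi_t(a)}\le\pi_t(a)\Delta_a/2+X^2/(2\Delta_a)$, we get
\[
\pi_t(a)\Delta_a\le\frac{X^2}{\Delta_a}+2X'=\cO\Big(\frac{K^5L^2}{t\Delta_a}+\frac{K^7L^{3/2}}{t}\Big).
\]
Summing over $a$ and $t$ proves \eqref{eq:main}.
\end{proof}

\begin{lemma}[\textbf{Concentration}]
\label{lem:event}
Let $\bar p_t=\sum_{s\le t}w_{t,s}\,p_s$. There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $a$ and $t\le T$,
\begin{align}
\Big|\sum_{s\le t}\mathbf 1\{s\textup{ is regular}\}\,\bar\alpha_s(a)\big(g_s(a)-\E_s[g_s(a)]\big)\Big|&\le12\xi,\label{eq:E1}\\
|v_t(a)-\bar p_t(a)|&\le\xi\,\bar p_t(a)+4\xi\eps_t.\label{eq:E2}
\end{align}
\end{lemma}
\begin{proof}
We apply Fact~\ref{fact:freedman} with $u=4L$. The summands in \eqref{eq:E1} are bounded by $2\alpha_{\max}\le\xi/L$. Their conditional variances sum to at most $4\sum_s\eta_s^2\le8\xi^2/L$. Taking $\lambda=L/\xi$ gives the bound $8\xi+4\xi$.

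For \eqref{eq:E2}, fix $t$ and consider the terms $w_{t,s}(g_s(a)^2-p_s(a))$ for $s\le t$. They are bounded by $W/t$. Because $g_s(a)^4\le g_s(a)^2$, their conditional variances sum to at most $(W/t)\bar p_t(a)$. Taking $\lambda=\xi t/W$ gives \eqref{eq:E2}, since $LW/(\xi t)=\xi\eps_t$.

The total failure probability is at most $4KT\cdot(KT)^{-4}\le1/T$.
\end{proof}

\begin{lemma}[\textbf{The logits follow their drift}]
\label{lem:noise}
Under $\mathcal H_t$, we have $\|\theta_s-\phi_s\|_\infty\le17\xi\le\zeta$ for all $s\le t$.
\end{lemma}
\begin{proof}
Fix an arm and omit it from the notation. Let $V$ be the total variation of the sequence $\bar\alpha_1,\alpha_1,\bar\alpha_2,\alpha_2,\dots,\alpha_T$. This sequence can increase only from $\alpha_{j-1}$ to $\bar\alpha_j$. Since $\eps_j\ge\beta_{2,j}\eps_{j-1}$ and $\eta_j\le\eta_{j-1}$, we have $\alpha_{j-1}\ge\sqrt{\beta_{2,j}}\,\bar\alpha_j$. That increase is therefore at most $(1-\beta_{2,j})\alpha_{\max}\le W\alpha_{\max}/j$. The total decrease exceeds the total increase by at most $\alpha_{\max}$, so $V\le(1+2WL)\alpha_{\max}$.

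We have $|m_j|\le1-\beta_1^j$ and $m_j=g_j-\frac{\beta_1}{1-\beta_1}(m_j-m_{j-1})$. Hence
\[
\theta_s-\sum_{j<s}\bar\alpha_jg_j=\sum_{j<s}\alpha_j\frac{\beta_1^jm_j}{1-\beta_1^j}-\frac{\beta_1}{1-\beta_1}\sum_{j<s}\alpha_j(m_j-m_{j-1})+\sum_{j<s}(\alpha_j-\bar\alpha_j)g_j .
\]
In absolute value, the first sum on the right is at most $\frac{\beta_1}{1-\beta_1}\alpha_{\max}$. The second is at most $\alpha_{\max}+V$, by summation by parts, and the third is at most $V$. So the right side is bounded by
\[
\frac{2\alpha_{\max}+V}{1-\beta_1}\le\frac{5WL\,\xi}{L\sqrt M}\le5\xi .
\]
All rounds $j<s$ are regular, so \eqref{eq:E1} gives $|\sum_{j<s}\bar\alpha_jg_j-\phi_s|\le12\xi$.
\end{proof}

\begin{lemma}[\textbf{No arm gets ahead of the best one}]
\label{lem:lead}
Let $x_s(a)=\phi_s(a)-\phi_s(1)$. Under $\mathcal H_t$, for all $a\ne1$ and $j\le s\le t$:
\begin{enumerate}
\item[(i)] $\pi_s(1)\ge1/(2K)$ and $\pi_s(a)\le0.51$;
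\item[(ii)] $x_s(a)\le x_j(a)+0.1-\Delta_a\sum_{i=j}^{s-1}H_i(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: a recursion for the lead.} Fix $a\ne1$ and put $u_s(a)=(x_s(a)+6\zeta)_+$. Let $s<t$ and $h(z)=z/\sqrt{z(1-z)+\eps_s}$. By regularity, $H_s(b)=e^{\pm\zeta}\eta_sh(\pi_s(b))$ for every arm $b$. We compare arm $a$ with arm $1$ in two cases.
\begin{itemize}
\item If $\pi_s(a)\ge\pi_s(1)$, then $p_s(a)-p_s(1)=(\pi_s(a)-\pi_s(1))(1-\pi_s(a)-\pi_s(1))\ge0$. Therefore $h(\pi_s(a))/h(\pi_s(1))\le\pi_s(a)/\pi_s(1)$.
\item Otherwise $h(\pi_s(a))/h(\pi_s(1))\le\sqrt{\pi_s(a)/\pi_s(1)}$, because $h(z)/\sqrt z=(1-z+\eps_s/z)^{-1/2}$ is increasing.
\end{itemize}
By Lemma~\ref{lem:noise}, $\pi_s(a)/\pi_s(1)\le e^{x_s(a)+2\zeta}$. So in both cases $H_s(a)\le e^{u_s(a)}H_s(1)$, which gives
\begin{equation}
\label{eq:xrec}
x_{s+1}(a)\le x_s(a)+\big(e^{u_s(a)}-1\big)d_s(1)-H_s(a)\Delta_a .
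\end{equation}
In particular, $u_{s+1}(a)\le u_s(a)+(e^{u_s(a)}-1)d_s(1)$. Let $\psi_s(a)=1-e^{-u_s(a)}$. Since $1-e^{-u}$ is increasing and concave, we get the linear recursion $\psi_{s+1}(a)\le(1+d_s(1))\psi_s(a)$. As $\psi_1(a)\le6\zeta$,
\begin{equation}
\label{eq:amp}
\psi_s(a)\le6\zeta\,e^{\phi_s(1)}\qquad\text{for all }s\le t.
\end{equation}
Call round $s$ \textit{contested} if $u_s(a)>0$ for some $a\ne1$. If $u_s(a)=0$ then $u_{s+1}(a)=0$, so the contested rounds form an initial segment of $\{1,\dots,t\}$.

\medskip\noindent\textbf{Step 2: the potential.} We prove by induction on $s\le t$ that
\begin{equation}
\label{eq:claim}
u_s(a)\le0.02\ \text{ for all }a\neq1,\qquad\text{and}\qquad e^{\phi_s(1)}\le400K^2\ \text{ if $s$ is contested}.
\end{equation}
There is nothing to prove if $s$ is not contested. If it is, the second claim implies the first, since \eqref{eq:amp} then gives $\psi_s(a)\le2400\zeta K^2\le0.01$. To prove the second claim, let
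\[
y_j(a)=e^{\phi_j(a)/2},\qquad S_j=\sum_ay_j(a),\qquad G_j=S_j-0.9\,y_j(1)\ge S_j/10 .
\]
Fix $j<s$ and omit it from the notation. By the induction hypothesis and Lemma~\ref{lem:noise}, $\pi(a)\le e^{0.02}\pi(1)$ for all $a$. Round $j$ is contested, so some $a\ne1$ has $\pi(a)\ge e^{-8\zeta}\pi(1)$. Hence $\pi(1)\ge1/(2K)$, and \textit{every} arm, including arm $1$, has probability at most $0.51$.

Let $Y=\|y\|_2\le S$. By Fact~\ref{fact:softmax}, $y(a)=e^{\pm\zeta}Y\sqrt{\pi(a)}$. Together with regularity, this gives
\[
y(a)d(a)=\eta Y\,\pi(a)(R-\Delta_a)\,\omega_a,\qquad\text{where }\ \omega_a=e^{\pm2\zeta}\Big(1-\pi(a)+\frac{\eps}{\pi(a)}\Big)^{-1/2}.
\]
We have $(1-z)^{-1/2}\le1+0.85z$ on $[0,0.51]$ and $(1+z)^{-1/2}\ge1-z/2$ for $z\ge0$. Therefore
\begin{equation}
\label{eq:omega}
(\omega_a-1)_+\le0.85\,\pi(a)+3\zeta,\qquad \pi(a)(1-\omega_a)_+\le2\zeta\pi(a)+\eps/2 .
\end{equation}
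Because $\sum_a\pi(a)(R-\Delta_a)=0$, we may replace $\omega_a$ by $\omega_a-1$ when summing over $a$. So
\begin{align*}
\sum_a\pi(a)(R-\Delta_a)\omega_a&\le R\sum_a\pi(a)(\omega_a-1)_++\sum_a\Delta_a\pi(a)(1-\omega_a)_+\\
&\le R\big(0.85\,e^{0.02}\pi(1)+5\zeta\big)+K\eps\ \le\ 0.88\,R\,\pi(1)+K\eps .
\end{align*}
For arm $1$, \eqref{eq:omega} and $R\le2$ give $\pi(1)R\,\omega_1\ge(1-2\zeta)R\,\pi(1)-\eps$. Since $0.9(1-2\zeta)\ge0.88$, we conclude that
\[
\sum_ay(a)d(a)-0.9\,y(1)d(1)\le2K\eta\eps\,Y .
\]
By \eqref{eq:step}, $1+d(a)/2\le e^{d(a)/2}\le1+d(a)/2+\eta^2$. Restoring the index, we obtain
\[
G_{j+1}-G_j\le(K\eta_j\eps_j+\eta_j^2)S_j\le10(K\eta_j\eps_j+\eta_j^2)G_j .
\]
Now $G_1\le K$, so \eqref{eq:sums} gives $G_s\le Ke^{20c+20\xi^2}\le2K$. Thus $y_s(1)\le S_s\le20K$, which proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 3: conclusion.} By \eqref{eq:claim} and Lemma~\ref{lem:noise}, $\pi_s(a)\le e^{0.02}\pi_s(1)$ for all $s\le t$. This gives (i).

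For (ii), let $k$ be the last contested round before $t$; if $t=1$, there is nothing to prove. We have $e^{u_i(a)}-1\le2\psi_i(a)$ and $e^{\phi_i(1)}d_i(1)\le e^{\phi_{i+1}(1)}-e^{\phi_i(1)}$. So by \eqref{eq:amp}, \eqref{eq:claim} and \eqref{eq:step},
\[
\sum_{i<t}\big(e^{u_i(a)}-1\big)d_i(1)\le12\zeta\sum_{i\le k}e^{\phi_i(1)}d_i(1)\le12\zeta\,e^{\phi_{k+1}(1)}\le12\zeta\cdot800K^2\le0.1 .
\]
The summands are nonnegative, so summing \eqref{eq:xrec} from $j$ to $s-1$ gives (ii).
\end{proof}

\begin{lemma}[\textbf{Decay of suboptimal arms}]
\label{lem:decay}
Under $\mathcal H_t$, for all $a$ and $s\le t$,
\begin{equation}
\label{eq:decay}
\pi_s(a)\Delta_a\le\frac{48}{s\eta_s}\sqrt{K\pi_s(a)+K^2\eps_s}.
\end{equation}
Moreover, $\|d_s\|_\infty\le100K^2/s$ for all $s<t$.
\end{lemma}
\begin{proof}
The bound \eqref{eq:decay} is trivial if $s=1$ or $a=1$, so assume neither. For $j\le s$, let $z_j=\Delta_a\sum_{i=j}^{s-1}H_i(a)\ge0$. Also let $q=\pi_s(a)/(4K)$. By Lemmas~\ref{lem:noise} and \ref{lem:lead},
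\[
\pi_j(a)\ge\frac{e^{x_j(a)-2\zeta}}{2K}\ge\frac{e^{x_s(a)-0.1-2\zeta+z_j}}{2K}\ge q\,e^{z_j},
\]
where the last step uses $\pi_s(a)\le e^{x_s(a)+2\zeta}$. For $s/2\le j<s$, we have $\eps_j\le2\eps_s$ and $\eta_j\ge\eta_s$. Regularity then gives
\[
z_j-z_{j+1}=\Delta_aH_j(a)\ge\frac{\eta_s\Delta_a}{2}\cdot\frac{\pi_j(a)}{\sqrt{\pi_j(a)+\eps_s}}\ge D\,e^{z_j/2},\qquad D:=\frac{\eta_s\Delta_a\,q}{2\sqrt{q+\eps_s}} .
\]
Hence $D\le\int_{z_{j+1}}^{z_j}e^{-z/2}\,dz$. There are $\lfloor s/2\rfloor\ge s/3$ such indices $j$, and the integrals sum to at most $2$. So $D\le6/s$, which implies \eqref{eq:decay}.

Now let $s<t$ and omit it from the notation. Put $N_b=\sqrt{p(b)+\eps}$. For $b\ne1$, Lemma~\ref{lem:lead} gives $p(b)\ge0.49\pi(b)$. So by \eqref{eq:decay} and $K\ge2$, we have $\pi(b)\Delta_b/N_b\le50K/(s\eta_s)$. This is also true for $b=1$, where $\Delta_1=0$.

For distinct arms $a$ and $b$, we have $\pi(a)^2N_b^2\le\pi(a)\pi(b)+\eps\le N_a^2$. Also, $R-\Delta_a=\sum_{b\ne a}\pi(b)(\Delta_b-\Delta_a)$. Therefore
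\[
|d(a)|\le\frac{2\eta_s\,\pi(a)}{N_a}\Big(\Delta_a+\sum_{b\ne a}\pi(b)\Delta_b\Big)\le2\eta_s\sum_b\frac{\pi(b)\Delta_b}{N_b}\le\frac{100K^2}{s}.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{The second moment estimate is accurate}]
\label{lem:track}
Under $\mathcal H_t$, round $t$ is regular.
\end{lemma}
\begin{proof}
Fix an arm and omit it from the notation. Define $\tilde p_s$ like $p_s$, but from the logits $\phi_s$ instead of $\theta_s$. By Fact~\ref{fact:softmax} and Lemma~\ref{lem:noise}, $p_s=e^{\pm34\xi}\tilde p_s$ for $s\le t$. By Fact~\ref{fact:softmax}, \eqref{eq:step} and Lemma~\ref{lem:decay},
\[
\Big|\frac{\tilde p_{s-1}}{\tilde p_s}-1\Big|\le4\|d_{s-1}\|_\infty\le\frac{400K^2}{s-1}\qquad\text{for }2\le s\le t.
\]
Let $\rho_s=\sum_{j\le s}w_{s,j}\tilde p_j/\tilde p_s$. Then $\rho_1=1$ and $\rho_s-1=\beta_{2,s}(\rho_{s-1}\tilde p_{s-1}/\tilde p_s-1)$. If $|\rho_{s-1}-1|\le\xi$, then
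\[
|\rho_s-1|\le\frac{s-1}{s-1+W}\Big(\xi+\frac{800K^2}{s-1}\Big)\le\xi,
\]
because $800K^2\le W\xi$. So $|\rho_t-1|\le\xi$ by induction, and hence $\bar p_t=e^{\pm70\xi}p_t$.

Finally, $0\le v_t-\beta_{2,t}v_{t-1}\le W/t\le\xi\eps_t$. Combining this with \eqref{eq:E2} gives $\beta_{2,t}v_{t-1}+\eps_t=e^{\pm72\xi}(p_t+\eps_t)$. Since $36\xi\le\zeta$, round $t$ is regular.
\end{proof}

\begin{fact}[\citealp{freedman1975}]
\label{fact:freedman}
Let $\lambda,u>0$, and let $X_1,X_2,\dots$ be martingale differences with $|X_s|\le1/\lambda$. With probability at least $1-2e^{-u}$, we have $|\sum_{s\le t}X_s|\le\lambda\sum_{s\le t}\E_s[X_s^2]+u/\lambda$ for all $t$.
\end{fact}
\begin{proof}
For $|z|\le1$, we have $e^z\le1+z+z^2$. So for either sign, $\exp(\pm\lambda\sum_{s\le t}X_s-\lambda^2\sum_{s\le t}\E_s[X_s^2])$ is a nonnegative supermartingale. The claim follows from the maximal inequality.
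\end{proof}

\begin{fact}
\label{fact:softmax}
If every logit changes by at most $\gamma$, then $\pi(a)$ and $\pi(a)(1-\pi(a))$ each change by a factor $e^{\pm2\gamma}$.
\end{fact}
\begin{proof}
The log-odds $\theta(a)-\ln\sum_{b\ne a}e^{\theta(b)}$ change by at most $2\gamma$. The logarithms of both quantities are $1$-Lipschitz functions of the log-odds.
\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}
\label{app:sgd}
In this appendix, $\theta_t$ denotes the SGD iterate, and the symbols introduced in Appendix~\ref{app:adam} are free for reuse. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We take $T$, and therefore $K$, large enough to absorb them. We call arms $3,\dots,K$ \textit{bad}, and set $\eta_t=0$ for $t>T$. Let
\[
x_t=\theta_t(2)-\theta_t(1),\qquad B_t=\sum_{b\ge3}\pi_t(b),\qquad\Gamma_t=1+\sum_{s<t}\eta_s,\qquad\sigma_t^2=\sum_{s<t}\frac{\eta_s^2}{\Gamma_s^2}.
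\]
Then $R_t=\Delta\pi_t(2)+2B_t\ge\Delta(1-\pi_t(1))$. The logits sum to zero, and each moves by at most $\eta_t$ in round $t$. Also, $\Gamma_t\le t$ and $\Gamma_{t+1}\le2\Gamma_t$. Let $\tau\in\{2,3,\dots,\infty\}$ be the first $t$ with $\Gamma_t\sigma_t\ge K^{-7}$. Note that $\tau$ is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $n=\lfloor K^{-64}\Delta^{-2}\rfloor$. First suppose that $\Gamma_{n+1}\le2$. For $t\le n+1$ we then have $\|\theta_t\|_\infty\le1$, so $B_t\ge1/2$ and $R_t\ge1$. The regret is at least $\min(n+1,T)$, which suffices.

Now suppose that $\Gamma_{n+1}>2$, so $n\ge1$. Let $t_1\le n+1$ be the first time with $\Gamma_{t_1}>2$. By the Cauchy--Schwarz inequality, $\sigma_{t_1}^2\ge\frac14\sum_{s<t_1}\eta_s^2\ge1/(4n)$. For $t<\tau$, either $t<t_1$ and $\Gamma_t\le2$, or $\Gamma_t\le1/\sigma_{t_1}\le2\sqrt n$. Allowing for one more step,
\begin{equation}
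\label{eq:small}
\Delta\Gamma_t\le4\Delta\sqrt n\le4K^{-32}\qquad\text{for all }t\le\tau .
\end{equation}
If $\tau>T/2$, Lemma~\ref{lem:break} shows that with probability at least $1/2$, we have $\pi_t(1)\le2/3$ for all $t\le T/2$. So $\E[\Reg_T]\gtrsim\Delta T$.

If $\tau\le T/2$, Lemma~\ref{lem:lock} gives $\P(x_t>0)\ge K^{-28}$ for $\tau\le t\le T$. When $x_t>0$, we have $\pi_t(1)\le1/2$ and $R_t\ge\Delta/2$. So $\E[\Reg_T]\ge K^{-28}\Delta T/4$.
\end{proof}

\begin{lemma}[\textbf{Noise breaks the tie}]
\label{lem:break}
Assume \eqref{eq:small}. There is an event $\mathcal F$ of probability at least $1-T^{-5}$ on which $|x_t|\le1/K$ for all $t\le\min(\tau-1,T)$. If $\tau\le T$, then also $e^{\theta_\tau(1)}\le K^3\Gamma_\tau$ on $\mathcal F$, and $\E[(x_\tau)_+\mathbf 1_{\mathcal F}]\ge K^{-23}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: a linear recursion.} Let $\chi_t$ be $g_t(2)-g_t(1)$ minus its conditional mean, so $|\chi_t|\le4$. By \eqref{eq:moments},
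\[
x_{t+1}=(1+\lambda_t)x_t-\eta_t\Delta\pi_t(2)+\eta_t\chi_t,\qquad \lambda_t=\eta_t\pi_t(1)R_t\,\frac{e^{x_t}-1}{x_t}\ge0,
\]
where the fraction is $1$ if $x_t=0$. With $\Lambda_t=\prod_{s<t}(1+\lambda_s)$, this gives
\begin{equation}
\label{eq:unroll}
x_t=\Lambda_t\sum_{s<t}\frac{\eta_s(\chi_s-\Delta\pi_s(2))}{\Lambda_{s+1}} .
\end{equation}
The values of $g_t(2)-g_t(1)$ on $\{A_t=1\}$ and on $\{A_t=2,\,r_t=1\}$ differ by $2$. One of them is at distance at least $1$ from the mean, so $\E_t[\chi_t^2]\ge\min(\pi_t(1),\pi_t(2)/2)$.

Call round $s$ \textit{typical} if $K^{-2}\Gamma_s\le\Lambda_{s+1}\le K^2\Gamma_s$ and $\E_s[\chi_s^2]\ge K^{-2}$. This property is predictable. In a typical round, let $X_s=\eta_s\chi_s/\Lambda_{s+1}$. In any other round, let $X_s$ be $\eta_s/\Gamma_s$ times an independent uniform sign. Then $N_t=\sum_{s<t}X_s$ is a martingale, and
\begin{equation}
\label{eq:X}
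|X_s|\le4K^2\frac{\eta_s}{\Gamma_s},\qquad\E_s[X_s^2]\ge K^{-6}\frac{\eta_s^2}{\Gamma_s^2}.
\end{equation}
For $t\le T$, we have $\sum_{s<t}\eta_s/\Gamma_s\le2\ln\Gamma_t\le K$. So if $t\le\min(\tau,T)$ and all rounds before $t$ are typical, \eqref{eq:unroll} and \eqref{eq:small} give
\begin{equation}
\label{eq:approx}
|x_t-\Lambda_tN_t|\le K^5\Delta\Gamma_t\le4K^{-27}.
\end{equation}

\medskip\noindent\textbf{Step 2: all rounds before $\tau$ are typical.} Let $\mathcal F$ be the event that, for all $a$ and $t\le\min(\tau-1,T)$,
\[
|N_t|\le K^3\sigma_t\qquad\text{and}\qquad\Big|\sum_{s<t}\eta_s\big(g_s(a)-\E_s[g_s(a)]\big)\Big|\le1 .
\]
For such $t$, we have $\sum_{s<t}\eta_s^2\le\Gamma_t^2\sigma_t^2\le K^{-14}$. By Azuma's inequality, each of these conditions fails with probability at most $2e^{-K^2/32}$. So $\P(\mathcal F)\ge1-T^{-5}$.

Let $\phi_t=\sum_{s<t}\eta_s\pi_s(1)R_s\ge0$. On $\mathcal F$, we show by induction on $t\le\min(\tau-1,T)$ that
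\[
\text{(a) }|x_t|\le1/K,\qquad\text{(b) }e^{\phi_t}\le K^2\Gamma_t,\qquad\text{(c) round $t$ is typical}.
\]
We first describe the policy at a time $s$ in this range where (a) and (b) hold. Both $\theta_s(1)$ and $\theta_s(2)$ are within $2$ of $\phi_s$, and $\phi_s\le2\ln T$. The bad logits have nonpositive drift, so each is at most $1$. Their average is $-(\theta_s(1)+\theta_s(2))/(K-2)\ge-1$. With Jensen's inequality, these two facts give $\sum_{b\ge3}e^{\theta_s(b)}\asymp K$. Also, $\Delta e^{\phi_s}\le1$ by (b) and \eqref{eq:small}. Therefore
\begin{equation}
\label{eq:shape}
\pi_s(1)\asymp\pi_s(2)\asymp\frac{e^{\phi_s}}{K+e^{\phi_s}},\qquad R_s\asymp\frac{K}{K+e^{\phi_s}} .
\end{equation}

Now assume (a)--(c) at all times before $t$. By \eqref{eq:approx}, $|x_t|\le K^5\Gamma_t\sigma_t+4K^{-27}\le1/K$, which is (a). For $s<t$, \eqref{eq:shape} gives
\[
e^{\phi_{s+1}}-e^{\phi_s}\asymp\eta_s\,\frac{Ke^{2\phi_s}}{(K+e^{\phi_s})^2}.
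\]
The fraction lies between $1/(4K)$ and $K$. Summing gives $\Gamma_t/K\lesssim e^{\phi_t}\lesssim K\Gamma_t$, which implies (b).

By (a), $\lambda_s=e^{\pm1/K}(\phi_{s+1}-\phi_s)\le3\eta_s$ for $s\le t$, so $\sum_{s\le t}\lambda_s^2\lesssim1$. Since $\phi_t\le K$, it follows that $|\ln\Lambda_{t+1}-\phi_t|\lesssim1$. Hence $\Gamma_t/K\lesssim\Lambda_{t+1}\lesssim K\Gamma_t$. Finally, \eqref{eq:shape} at time $t$ gives $\E_t[\chi_t^2]\gtrsim1/K$. This proves (c).

\medskip\noindent\textbf{Step 3: the state at time $\tau$.} Suppose $\tau\le T$. On $\mathcal F$ we have $\theta_\tau(1)\le\phi_{\tau-1}+2$, so (b) gives $e^{\theta_\tau(1)}\le K^3\Gamma_\tau$.

By \eqref{eq:X}, $K^{-6}\sigma_\tau^2\le\E[N_\tau^2]\le16K^4\sigma_\tau^2$. Integrating Azuma's inequality gives $\E[N_\tau^4]\lesssim K^8\sigma_\tau^4$. Since $\E[N_\tau]=0$, H\"older's inequality gives
\[
\E[(N_\tau)_+]=\tfrac12\E|N_\tau|\ge\frac{(\E[N_\tau^2])^{3/2}}{2(\E[N_\tau^4])^{1/2}}\gtrsim K^{-13}\sigma_\tau .
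\]
By the Cauchy--Schwarz inequality, the complement of $\mathcal F$ contributes at most $4K^2\sigma_\tau T^{-5/2}$ to this expectation. On $\mathcal F$, we have $\Lambda_\tau\ge\Gamma_\tau/(2K^2)$ and \eqref{eq:approx} holds at time $\tau$. As $\Gamma_\tau\sigma_\tau\ge K^{-7}$, we obtain $\E[(x_\tau)_+\mathbf 1_{\mathcal F}]+4K^{-27}\gtrsim K^{-22}$, which proves the last claim.
\end{proof}

\begin{lemma}[\textbf{The lead persists}]
\label{lem:lock}
Assume \eqref{eq:small} and $\tau\le T$. Then $\P(x_t>0)\ge K^{-28}$ for all $\tau\le t\le T$.
\end{lemma}
\begin{proof}
Let $\ell=\ln(K^3\Gamma_\tau)\le K$, and define
\[
f(z)=\begin{cases}1+\ell-z,&z\le\ell,\\ e^{\ell-z},&z>\ell,\end{cases}\qquad\Psi_t=(x_t)_+\,f(\theta_t(1)).
\]
The function $f$ is positive, decreasing and convex. It satisfies $|f'(z)|\le f(z)\le e^{\ell-z}$ and $|f'(z+u)|\ge e^{-u}|f'(z)|$ for $u\ge0$. By Lemma~\ref{lem:break}, $\E[\Psi_\tau]\ge K^{-23}$. We show that $\E[\Psi_t]$ loses at most half of this amount afterwards.

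\medskip\noindent\textbf{Step 1: one round.} We claim that
\begin{equation}
\label{eq:sub}
\E_t[\Psi_{t+1}]\ge\Psi_t-\eta_t\Delta\,(2+|x_t|)\,f(\theta_t(1))\,\pi_t(1).
\end{equation}
This is clear if $x_t\le0$, so assume $x_t>0$ and omit the index $t$. Let $\delta x$, $\delta\theta$ and $\delta f$ be the increments of $x$, $\theta(1)$ and $f(\theta(1))$ in this round, and evaluate $f$ and $f'$ at $\theta(1)$. By convexity,
\[
\Psi_{t+1}\ge(x+\delta x)(f+\delta f)\ge\Psi_t+xf'\,\delta\theta+f\,\delta x+\delta x\,\delta f .
\]
We bound the last term according to the arm played.
\begin{itemize}
\item If $A=2$, then $\delta x$ and $\delta\theta$ have opposite signs, so $\delta x\,\delta f\ge0$.
\item If $A=1$, then $\delta\theta=\eta(1-\pi(1))\in[0,1]$ and $\delta x\le-\delta\theta$. Also, $-\delta f\ge|f'|(1-e^{-\delta\theta})\ge|f'|\,\delta\theta/2$. So $\delta x\,\delta f\ge\frac12\eta^2(\pi(2)+B)^2|f'|$.
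\item If $A$ is bad, then $\delta\theta=\eta\pi(1)$ and $0\le\delta x\le\eta\pi(2)$. So $\delta x\,\delta f\ge-\eta^2\pi(1)\pi(2)|f'|$.
\end{itemize}
Hence $\E_t[\delta x\,\delta f]\ge\eta^2\pi(1)|f'|\big(\frac12(\pi(2)+B)^2-\pi(2)B\big)\ge0$. Using \eqref{eq:moments} and $f'\ge-f$ for the other terms,
\begin{align*}
\E_t[\Psi_{t+1}]-\Psi_t&\ge\eta f\big[\pi(2)(R-\Delta)-(1+x)\pi(1)R\big]\\
&=\eta f\big[\big(\pi(2)-(1+x)\pi(1)\big)(R-\Delta)-(1+x)\pi(1)\Delta\big].
\end{align*}
Since $\pi(2)=e^x\pi(1)$, we have $\pi(2)-(1+x)\pi(1)\in[0,1]$. Also, $R-\Delta\ge-\pi(1)\Delta$. This proves \eqref{eq:sub}.

\medskip\noindent\textbf{Step 2: the logits stay bounded.} The logits sum to zero, so $Z_t:=\sum_ae^{\theta_t(a)}\ge1$. Let $\mathcal G$ be the event that no arm is played while its logit is below $-9\ln T$. Then $\P(\mathcal G)\ge1-KT^{-8}\ge1-T^{-7}$. On $\mathcal G$, a logit below this level moves by at most $T^{-9}$ per round. So every logit stays above $-9\ln T-2\ge-K$, and hence $\|\theta_t\|_\infty\le K^2$ for all $t\le T+1$. In particular, $|x_t|\le2K^2$ and $f(\theta_t(1))\le2K^2$ on $\mathcal G$. Off $\mathcal G$, we use $\|\theta_t\|_\infty\le T$.

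The drift of $\theta_t(1)+\theta_t(2)$ is $\eta_tB_t(2-R_t)\ge\eta_tB_t(1-B_t)$. Therefore
\begin{equation}
\label{eq:budget}
\sum_{t\le T}\eta_t\,\E[B_t(1-B_t)]\le\E[\theta_{T+1}(1)+\theta_{T+1}(2)]\le3K^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the total loss.} We always have $f(\theta_t(1))\pi_t(1)\le e^\ell/Z_t\le e^\ell$. On $\mathcal G$, we claim the sharper bound
\begin{equation}
\label{eq:fpi}
f(\theta_t(1))\,\pi_t(1)\le6e^\ell\big(B_t(1-B_t)+T^{-10}\big).
\end{equation}
There are three cases.
\begin{itemize}
\item If $B_t\ge1/2$, the left side is at most $2K^2(1-B_t)\le4K^2B_t(1-B_t)$, and $e^\ell\ge K^3$.
\item If $B_t<1/2$ and some bad logit is at least $-1$, then $1/Z_t\le eB_t\le6B_t(1-B_t)$.
\item If all bad logits are below $-1$, then $\max(\theta_t(1),\theta_t(2))\ge(K-2)/2\ge10\ln T$, so $1/Z_t\le T^{-10}$.
\end{itemize}
Combining \eqref{eq:sub}, \eqref{eq:budget}, \eqref{eq:fpi} and \eqref{eq:small}, for $\tau\le t\le T$ we get
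\[
\E[\Psi_\tau]-\E[\Psi_t]\le\Delta e^\ell\big(18K^2(3K^2+T^{-9})+4T^{-5}\big)\le K^8\Delta\Gamma_\tau\le4K^{-24}.
\]
So $\E[\Psi_t]\ge K^{-23}/2$. On $\mathcal G$ we have $\Psi_t\le4K^4\,\mathbf 1\{x_t>0\}$, and $\Psi_t\le4T^2$ always. Hence $4K^4\,\P(x_t>0)+4T^{-5}\ge K^{-23}/2$, which gives $\P(x_t>0)\ge K^{-28}$.
\end{proof}

\end{document}
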